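\documentclass[11pt,fleqn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\Count}{\mathrm{Count}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\suc}{\mathrm{SUC}}
\newcommand{\NC}{\mathrm{NC}^0}
\newcommand{\AC}{\mathrm{AC}^0}

\title{Gap Theorems for Order-Free Reductions,\\
with Applications to Learning, Isomorphism and PCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Programs that search for reductions between computational problems usually
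consider only quantifier-free formulas. Experience suggests that little is
lost in this way, although polynomial-time reductions are provably stronger.

We prove that nothing is lost for hardness proofs in fixed-point logic without
a built-in order. A problem that is hard under such queries for NP, or for any
class closed under logspace reductions, is hard under quantifier-free queries.
The same holds for first-order queries with an order but no arithmetic, if the
quantifier-free queries may use successor and the endpoints. Order-free
hardness reductions with counting, real weights or rank operators can also be
replaced by quantifier-free ones, which may now depend on the input size, and
by $\NC$ reductions.

Consequently, every problem in NP to which 3SAT reduces in fixed-point logic
with counting, or in rank logic, is polynomial-time isomorphic to SAT, and
neither logic can define the reduction of the PCP theorem. We also consider
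arbitrary isomorphism-invariant queries. One that computes a PCP reduction in
polynomial time would put graph isomorphism in P. One that does so with
polynomial-size circuits exists if and only if graphs can be canonized by
polynomial-size circuits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reductions are the main tool for comparing computational problems, and many of
them are simple enough to be found by a machine. In the framework of Jordan
and Kaiser~\cite{JK16}, a reduction is a \emph{query}: a tuple of formulas that
builds the output from tuples of input elements. A solver proposes a query, a
teacher looks for counter-examples, and the process converges if a correct
query exists in the class being searched. In the experiments this class
consists of quantifier-free queries, on the grounds that stronger reductions
are seldom needed. But when is this a theorem?

It cannot always be one. A polynomial-time reduction can apply an
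error-correcting code or a probabilistically checkable proof (PCP), whereas a
quantifier-free formula sees only a constant number of input bits. These
constructions, however, begin by writing the input as a string, and so they
use an order on its elements. Many reductions between graphs or formulas use
no such order. They may still use recursion, counting and linear algebra, and
on inputs that happen to contain an order they have the full power of
polynomial time.

We show that this power does not help in proving hardness. If a problem is
hard under order-free fixed-point queries for a class closed under logspace
reductions, then it is hard under quantifier-free queries. A statement of this
form is called a \emph{gap theorem}. With counting or rank operators we obtain
quantifier-free queries that depend on the input size. More generally, for
finite-variable logic with any set of generalized quantifiers, either such a
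gap theorem holds or every non-trivial problem is hard.

The proofs hide each input bit in a gadget, chosen from two structures that
the reduction cannot tell apart. A formula can then depend only on the gadgets
that its free variables point into, however much recursion it uses. The idea
can also be reversed. An isomorphism-invariant reduction whose effect is not
local must be able to tell gadgets apart, and we extract from it an
isomorphism test and, with advice, a canonical form for all graphs.

Our gap theorems concern hardness for a whole class. They do not say that
every single reduction can be simplified, and the formulas they produce can be
very large. For arbitrary invariant queries the conclusion is weaker: it is
conditional on the hardness of graph isomorphism or canonization, and it gives
local reductions without a size bound. This is still enough to settle the
status of the PCP theorem among invariant queries with polynomial-size
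circuits: it has such a reduction exactly if graph canonization has
polynomial-size circuits.

After discussing related work, we fix the logics and reductions in
Section~\ref{sec:logic}. Section~\ref{sec:main} contains the main results,
Theorems~\ref{thm:uniform}, \ref{thm:dichotomy} and~\ref{thm:invariant}.
Section~\ref{sec:appl} applies them to learning reductions, to the isomorphism
of complete problems and to PCPs.

\subsection{Related Work}

Automatic reduction finding was introduced by Crouch, Immerman and
Moss~\cite{CIM10} and developed in~\cite{JK13,JK16}. Many individual problems
are known to be complete under very weak logical reductions~\cite{I99}, in
some cases without an order~\cite{LG77,Dahl84}. Dawar~\cite{D95} related
order-free complete problems to the existence of logics for complexity
classes, and Dawar and Gr\"adel~\cite{DG10} used zero-one laws to show that
certain problems are not complete in this sense.

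The closest earlier result is the gap theorem of Agrawal, Allender and
Rudich~\cite{AAR98}: sets complete under $\AC$ reductions are complete under
$\NC$ reductions. It implies the analogue of the Berman--Hartmanis
conjecture~\cite{BH77} for $\AC$, and uniform versions appear
in~\cite{AAIPR01,A11}. That line of work meets two limits. The gap theorem
fails under the strictest uniformity~\cite{AAR98}, and it fails once parity
gates are allowed~\cite{AAIPR01}. We avoid the first limit by dropping
arithmetic and the second by dropping the order. We take from~\cite{AAR98} the
strategy of applying hardness to an encoded version of the source problem.
Where they use random restrictions, we use indistinguishable structures,
including those of Cai, F\"urer and Immerman~\cite{CFI92}, Lichter~\cite{L21},
and Dawar, Gr\"adel and Lichter~\cite{DGL23}.

Atserias and Dawar~\cite{AD19} proved inapproximability results for
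fixed-point logic with counting. They construct an initial gap directly,
without the PCP theorem, and show that several classical gap-preserving
reductions are definable. Theorem~\ref{thm:pcp} shows that the gap-creating
reduction is not. The greedy argument in Theorem~\ref{thm:invariant} is
modeled on those of Ko~\cite{Ko83} and of Fortnow and Santhanam~\cite{FS11},
and the hashing step is that of Valiant and Vazirani~\cite{VV86}.

\section{Background in Logic and Descriptive Complexity}
\label{sec:logic}

We refer to~\cite{I99,Otto97} for the standard logics and games. Signatures
are finite and relational, with constants treated as singleton predicates.
Structures are finite and have no built-in order unless we say so. A
\emph{fact} over a universe $U$ is an expression $R(\bar a)$ with $\bar a$ from
$U$, and a structure on $[n]=\{1,\dots,n\}$ is encoded by the truth values of
its facts. A \emph{problem} is an isomorphism-closed class of structures of
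one signature. The target of a reduction may also be a \emph{promise problem},
i.e., two disjoint such classes of yes- and no-instances.

Throughout, $\calK$ is a complexity class closed under logspace many-one
reductions, such as NL, P, NP or PSPACE. A target is \emph{$\calK$-hard} under
some kind of reduction if every problem in $\calK$, of every signature, reduces
to it in that way.

\begin{example}
A 3CNF formula is a structure whose elements are its variables. It has eight
ternary relations, one for each sign pattern, and its clauses are the true
facts. Variables may repeat within a clause. The problem 3SAT is the class of
satisfiable formulas.
\end{example}

\subsection{Queries}

We use queries with tags, as in~\cite{SG26}. A \emph{query} $q$ from
$\sigma$-structures to $\tau$-structures has a finite set of \emph{tags}, each
tag $t$ with a \emph{dimension} $d_t\ge0$. On an input $A$ with universe $U$,
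the \emph{candidates} are the pairs $(t,\bar a)$ with $\bar a\in U^{d_t}$, and
the elements of $\bar a$ are their \emph{coordinates}. The query defines on the
candidates a unary relation $\delta$, a binary relation $\approx$ and the
relations of $\tau$. It does so with one $\sigma$-formula for each relation and
each tuple of tags, evaluated at the coordinates.

We call the result a \emph{presentation}. An \emph{entry} is the truth value of
one of its relations at one tuple of candidates. The output $q(A)$ is obtained
by keeping the candidates in $\delta$ and factoring by $\approx$, which must be
a congruence on them. A query is \emph{plain} if $\approx$ is equality, and
\emph{full} if it is plain and $\delta$ is always true. It is
\emph{quantifier-free} if all its formulas are.

A \emph{family} is a sequence $(q_n)$ of queries, where $q_n$ is used on inputs
of size $n$. We require that dimensions are bounded independently of $n$ and
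that $q_n$ has polynomially many tags. The tags then play the role of the
number sort in logics with counting.

\begin{example}
The reduction from $s,t$-reachability to strong connectivity found
in~\cite{JK16} is a full quantifier-free query with one tag of dimension~1. If
$S$ and $T$ mark $s$ and $t$, its edge formula is $S(x)\lor T(y)\lor E(y,x)$.
\end{example}

\subsection{Extensions of first-order logic}

Let $\Omega$ be any set of problems, viewed as generalized quantifiers. The
formulas of $\calL[\Omega]$ are built from atoms by negation, countable
conjunction, $\exists$, and the following rule. If $K\in\Omega$ and $q$ is a
plain query made of $\calL[\Omega]$-formulas, possibly with further free
variables as parameters, then ``the output of $q$ is in $K$'' is a formula.

A formula has \emph{width} $k$ if every subformula has at most $k$ free
variables and every query in it has dimension at most $k$. A query or family
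has width $k$ if all its formulas do and each entry involves at most $k$
coordinates. In particular, twice its dimension is at most $k$. All
$\calL[\Omega]$-formulas, queries and families are required to have finite
width.

We use two sets of quantifiers. The set $\Count$ contains, for each $r$, the
class of structures in which a unary predicate has at least $r$ elements. The
set $\Rank$ contains $\Count$ and, for each prime $p$ and each $r$, the class of
structures with binary relations $M_1,\dots,M_{p-1}$ such that
$\sum_i i\cdot\chi(M_i)$ has rank at least $r$ over $\bbF_p$. Here $\chi(M)$ is
the $0/1$ matrix of $M$.

The familiar logics embed by unfolding their fixed points stage by stage.
Transitive closure logic, least fixed-point logic (LFP) and partial fixed-point
logic are contained in $\calL[\emptyset]$, which is
$L^\omega_{\infty\omega}$~\cite{KV92}. Interpretations in fixed-point logic
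with counting (FPC) are $\calL[\Count]$-families~\cite{Otto97}. In the same
way, interpretations in rank logic~\cite{DGHL09,L21} are
$\calL[\Rank]$-families. Both kinds can be evaluated in polynomial time.

\begin{example}
\label{ex:reals}
The number terms of~\cite{JK16}, which describe neural networks, are built
from real constants, arithmetic and sums $\sum_x t$. Consider them on
relational inputs without an order. On inputs of a fixed size a term $t$ takes
finitely many values, and by induction each condition $t=c$ is an
$\calL[\Count]$-formula, since a sum is determined by how often each value
occurs. The width depends only on the number of variables. So queries made of
such terms are $\calL[\Count]$-families, even with arbitrary real weights,
arbitrary activation functions and a depth that grows with $n$.
\end{example}

The usual substitution lemma holds for all these logics. It is important below
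that the bound on the width does not depend on the number of tags.

\begin{lemma}
\label{lem:subst}
Let $p$ be a full quantifier-free query of dimension at most $d$, where
$d\ge1$. For every $\calL[\Omega]$-formula $\phi(x_1,\dots,x_j)$ of width $k$
and all tags $t_1,\dots,t_j$ of $p$, there is an $\calL[\Omega]$-formula $\psi$
of width $dk$ such that
\[p(A)\models\phi\big((t_1,\bar a_1),\dots,(t_j,\bar a_j)\big)
\iff A\models\psi(\bar a_1,\dots,\bar a_j)\,.\]
If $\phi$ is first-order of quantifier rank $r$, then $\psi$ is first-order of
quantifier rank at most $dr$.
\end{lemma}

\begin{proof}
We proceed by induction on $\phi$. Relational atoms are replaced by their
definitions in $p$, and an equality compares tags and coordinates. Boolean
operations are unchanged. A quantifier $\exists x$ becomes a disjunction over
the tags $t$, with a block of $d_t$ quantifiers in each disjunct. In a query
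under a generalized quantifier, a tag $u$ of dimension $e$ is replaced by the
tags $(u,t_1,\dots,t_e)$, of dimension $\sum_i d_{t_i}\le dk$. In each case one
variable is replaced by at most $d$.
\end{proof}

Applying the lemma to every formula of a query or family $h$ gives the
composition $h\circ p$. It is plain, or quantifier-free, whenever $h$ is.

\subsection{Local and invariant reductions}

Let $f\colon\{0,1\}^N\to\{0,1\}$. A \emph{$k$-local reduction} from $f$ to $Q$
assigns to each $z\in\{0,1\}^N$ a presentation, always on the same finite set
of candidates. Each entry must be a function of at most $k$ bits of $z$, and
the presented structure must be a yes-instance if $f(z)=1$ and a no-instance
otherwise. We impose no size bound. An \emph{$\NC$ reduction} has, for each
input length, a $k$-local reduction with full presentations of polynomial
size, where $k$ is constant. It is \emph{P-uniform} if the relevant bits and
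truth tables of all entries can be computed in time polynomial in the input
length.

An \emph{invariant family} is defined like a family, except that its entries
need not be given by formulas. We only require that every isomorphism
$A\to B$, acting on coordinates and fixing tags, maps the presentation for $A$
to the presentation for $B$. Its complexity is that of computing all entries
from the encoding of the input. For example, an LFP query that uses an order,
but whose entries do not depend on it, is a polynomial-time invariant family.

\section{Simplifying Logical Reductions}
\label{sec:main}

We first describe how to hide an input from a logic. We then apply this to
three increasingly general kinds of reduction.

\subsection{Masks}

Let $G_0$ and $G_1$ be non-isomorphic structures with the same signature $\rho$
and the same universe $V$. We call them the \emph{gadgets}.

\begin{definition}
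Let $A$ be a $\sigma$-structure with universe $U$, and let $F$ be the set of all
$\sigma$-facts over $U$. The universe of the \emph{mask} $M(A)$ is the disjoint
union of $U$, $F$, $F\times V$, $V$ and $|V|^{|V|}$ padding elements. The set
$\{s\}\times V$ is the \emph{slot} of the fact $s$. The mask has the following
relations.
\begin{enumerate}[(1)]
\item Unary predicates mark $U$, $V$ and, for each $R\in\sigma$, the $R$-facts.
\item A binary relation $J_i$ links each fact $R(a_1,\dots,a_r)$ to $a_i$, and
$J_0$ links each fact to all elements of its slot.
\item The relations of $\rho$ form a copy of $G_1$ on $V$. On the slot of $s$
they form a copy of $G_1$ if $s$ is true in $A$, and a copy of $G_0$ otherwise.
\end{enumerate}
\end{definition}

The map $M$ is a full quantifier-free query whose dimension is the largest
arity in $\sigma$. The fact $R(\bar a)$ and the elements of its slot have
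coordinates $\bar a$. The signature of the mask depends only on $\sigma$ and
$\rho$, and so one problem can decode all masks at once.

\begin{lemma}
\label{lem:decode}
For every problem $P\in\calK$ and every signature $\rho$ there is a problem
$P^\sharp\in\calK$ such that $M(A)\in P^\sharp\iff A\in P$, for all $A$ and all
gadgets of signature $\rho$.
\end{lemma}

\begin{proof}
Let $X$ be any structure in the signature of the mask, and let $U'$ and $V'$ be
the sets marked as $U$ and $V$. If $U'$ is empty or $|V'|^{|V'|}>|X|$, let
$D(X)$ be some fixed $\sigma$-structure. Otherwise $D(X)$ has universe $U'$.
The fact $R(\bar a)$ is true in it iff some element $s$ is marked as an
$R$-fact, satisfies $J_i(s,a_i)$ for all $i$, and is such that
$\{x\mid J_0(s,x)\}$ and $V'$ induce isomorphic $\rho$-structures.

The map $D$ preserves isomorphism and $D(M(A))=A$. It is computable in
logarithmic space: a map between two sets of size $|V'|$ can be stored, by
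positions within these sets, in $O(|V'|\log|V'|)=O(\log|X|)$ bits, so we can
try all such maps. We set $P^\sharp=\{X\mid D(X)\in P\}$.
\end{proof}

The order of choices matters. We first take a reduction from $P^\sharp$, and
only then choose gadgets that this reduction cannot distinguish.

\begin{lemma}
\label{lem:local}
Assume that the gadgets satisfy the same $\calL[\Omega]$-sentences of width
$k$, and let $\phi$ be an $\calL[\Omega]$-formula of width $k$. Fix $U$ and a
tuple $\bar c$ in the common universe of the masks over $U$. Then the truth of
$\phi(\bar c)$ in $M(A)$ depends only on those facts of $A$ whose slots meet
$\bar c$. This remains true if the masks are expanded by fixed unary predicates
that do not split any slot.
\end{lemma}

\begin{proof}
We can change one fact at a time, so let $A$ and $B$ differ only in a fact $s$
whose slot avoids $\bar c$. For a $\rho$-structure $G$, let $p(G)$ be $M(A)$ with
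the contents of this slot replaced by $G$. Then $p$ is a full quantifier-free
query. It has one tag of dimension~1 for the slot and a separate tag of
dimension~0 for every other element. Since $\bar c$ has no coordinates under
$p$, Lemma~\ref{lem:subst} gives a \emph{sentence} $\psi$ of width $k$ with
$p(G)\models\phi(\bar c)\iff G\models\psi$. The gadgets agree on $\psi$, and
$M(A)$ and $M(B)$ are $p(G_0)$ and $p(G_1)$ in some order.
\end{proof}

Write $A_{\bar a}$ for the structure obtained from $A$ by making false every
fact that mentions an element outside $\bar a$. Let $\psi$ be obtained from
$\phi$ by Lemma~\ref{lem:subst} with $p=M$. Elements of the mask with
coordinates in $\bar a$ lie only in slots of facts over $\bar a$. Under the
assumptions of Lemma~\ref{lem:local} we therefore have
\begin{equation}
\label{eq:local}
A\models\psi(\bar a)\iff A_{\bar a}\models\psi(\bar a)\,.
\end{equation}

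\begin{example}
\label{ex:unary}
Let $\rho$ consist of one unary predicate and let $G_b$ have $2k+1$ elements,
of which $k+b$ are marked. Both gadgets have at least $k$ marked and $k$
unmarked elements, so they agree on all $\calL[\emptyset]$-sentences of width
$k$. In the mask of a graph, two vertices are adjacent iff most elements of
their slot are marked. A logspace machine can follow these edges, but a
formula of width $k$ cannot.
\end{example}

\subsection{Fixed-Point and First-Order Queries}

Without counting, we can remove all dependence on the input size and obtain a
single finite query. The first hypothesis below is satisfied, for example, by
CNF satisfiability with $\calK=\mathrm{NP}$~\cite{LG77,Dahl84}, and the second
by reachability with $\calK=\mathrm{NL}$~\cite{I99}.

\begin{theorem}
\label{thm:uniform}
Let $Q$ be a promise problem.
\begin{enumerate}[(1)]
\item If $Q$ is $\calK$-hard under $\calL[\emptyset]$-queries, for example
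under order-free LFP queries, then it is $\calK$-hard under quantifier-free
queries.
\item Suppose that inputs are linearly ordered, with no other built-in
relation. If $Q$ is $\calK$-hard under first-order queries, then it is
$\calK$-hard under quantifier-free queries that use $<$, the successor relation
$\suc$ and the constants $\min$ and $\max$.
\end{enumerate}
In both cases, the new queries are plain if the given ones are.
\end{theorem}

\begin{proof}
(1) Let $P\in\calK$. Add a unary predicate $Y$ to its signature, and let $P^+$
be the class of structures whose $Y$-part is in $P$. We treat an empty $Y$-part
as some fixed structure. Then $P^+\in\calK$. Let $\rho$ consist of one unary
predicate, and let $h$ reduce $(P^+)^\sharp$ to $Q$. If $h$ has width $k$, we
take the gadgets of Example~\ref{ex:unary}. Then $h\circ M$ reduces $P^+$ to
$Q$, has some finite width $\ell$, and each of its formulas $\psi$
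satisfies~\eqref{eq:local}.

Let $A$ and $B$ have at least $2\ell$ elements, and let $\bar a$ and $\bar b$ be
tuples of length at most $\ell$ with the same atomic type. Then $A_{\bar a}$ and
$B_{\bar b}$ consist of isomorphic parts on $\bar a$ and $\bar b$ and at least
$\ell$ isolated elements each. Duplicator wins the $\ell$-pebble game from
$(\bar a,\bar b)$ by following this isomorphism and matching isolated elements
with isolated elements. By~\eqref{eq:local} we get
$A\models\psi(\bar a)\iff B\models\psi(\bar b)$.

So on structures with at least $2\ell$ elements, each $\psi$ is equivalent to a
finite disjunction of atomic types. Let $g$ be the quantifier-free query made
of these disjunctions. Let $p$ be the full quantifier-free query that marks its
whole input with $Y$ and adds $2\ell$ new elements. Then $g\circ p$ reduces $P$
to $Q$ on all inputs.

(2) We order the mask by listing $U$, $F$, $F\times V$, $V$ and the padding in
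turn, each lexicographically. This order is quantifier-free and each slot is an
interval. In Lemma~\ref{lem:decode}, we let $D(X)$ inherit the order of $X$.
With $\rho$ as before, let $h$ be a first-order reduction from $P^\sharp$ to $Q$,
of quantifier rank $r$. Let $G_b$ have $2^{r+1}+1$ ordered elements, of which
the first $2^r+b$ are marked. Linear orders with at least $2^r$ elements agree
on sentences of rank $r$, and so the two ordered gadgets do as well. Since slots
are intervals, the proof of Lemma~\ref{lem:local} applies with quantifier rank
in place of width. Hence each formula $\psi(\bar y)$ of $h\circ M$ is
first-order and satisfies~\eqref{eq:local}, where $A_{\bar a}$ keeps the order.

Assume that the variables $\bar y$ are never bound in $\psi$. For an atomic type
$\theta(\bar y)$, form $\psi_\theta$ by replacing each atom $R(\bar x)$ other
than $<$ and $=$ with the disjunction of $\bar x=\bar y'$ over all atoms
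$R(\bar y')$ that are true in $\theta$. If $\bar a$ has type $\theta$, then
$\psi_\theta(\bar a)$ evaluates $\psi(\bar a)$ in $A_{\bar a}$. So $\psi$ is
equivalent to $\bigvee_\theta(\theta\land\psi_\theta)$, and each $\psi_\theta$
mentions only the order.

Let $e$ bound the quantifier ranks of all $\psi_\theta$. By the usual game on
linear orders, the truth of $\psi_\theta(\bar a)$ depends only on the order of
the elements $\bar a,\min,\max$ and on their distances, truncated at $2^e$. We
give each candidate new coordinates holding the next $2^e$ successors of
$\min$ and of each old coordinate, repeating $\max$ at the end of the order.
They are uniquely determined by conditions $\suc(y,y')\lor y=y'=\max$, which we
add to $\delta$. For $y\le z$, the distance from $y$ to $z$ is at most $i$ iff
$z$ is at most the $i$-th of these successors of $y$. Thus every $\psi_\theta$
becomes quantifier-free.
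\end{proof}

\subsection{Counting, Reals and Linear Algebra}

A reduction that can count knows the size of its input, so we now turn to
families. All we need from the logic is a supply of gadgets.

\begin{definition}
A set $\Omega$ of quantifiers is \emph{blind} if there is a signature $\rho$
such that, for every $k$, some two non-isomorphic $\rho$-structures of equal
size satisfy the same $\calL[\Omega]$-sentences of width $k$.
\end{definition}

For counting this is the theorem of~\cite{CFI92}. For rank it follows
from~\cite{DGL23}, once we check that tags add no power.

\begin{lemma}
\label{lem:rank}
The set $\Rank$ is blind, and hence so is $\Count$.
\end{lemma}

\begin{proof}
Theorem~7 of~\cite{DGL23} gives, over one fixed signature and for every $\ell$,
non-isomorphic structures $A$ and $B$ on a common universe $V$ such that
Duplicator wins the $\ell$-pebble invertible-map game~\cite{DH17} for the set of
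all primes. Take $\ell=3k+1$ and write $\bar a\sim\bar b$ for winning positions.
By the rules of the game, the empty tuples are related, related tuples have the
same atomic type, and $\sim$ is preserved by deleting and reordering positions.
Moreover, let $\bar a\sim\bar b$ have length at most $k+1$ and let $p$ be prime.
Then there are partitions $(P_i)$ and $(P'_i)$ of $V^k\times V^k$ into non-empty
parts and an invertible matrix $S$ over $\bbF_p$ such that, for all $i$,
\begin{equation}
\label{eq:im}
\chi(P_i)=S\,\chi(P'_i)\,S^{-1}\quad\text{and}\quad
\bar a\bar u\sim\bar b\bar v\ \text{ for all }\bar u\in P_i,\ \bar v\in P'_i\,.
\end{equation}

One round from the empty position gives elements $a_0\sim b_0$. We show by
induction on formulas $\phi$ of width $k$ that $a_0\bar a\sim b_0\bar b$ implies
$A\models\phi(\bar a)\iff B\models\phi(\bar b)$. Atoms and Boolean operations
are immediate.

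Consider a rank quantifier over $\bbF_p$ applied to a query $q$. Pad the
coordinates of each candidate to length $k$, with $a_0$ in $A$ and with $b_0$ in
$B$. After adding zero rows and columns, the matrices defined by $q$ in $A$ and
$B$ consist of blocks $Z_{tu}$ and $Z'_{tu}$, one for each pair of tags and each
indexed by $V^k\times V^k$. A value in a block is determined by equalities and
by formulas of $q$, each with at most $k$ free variables. Apply~\eqref{eq:im} to
$a_0\bar a\sim b_0\bar b$. By induction, every value of $Z_{tu}$ on $P_i$ equals
every value of $Z'_{tu}$ on $P'_i$. So $Z_{tu}=\sum_ic_i\chi(P_i)$ and
$Z'_{tu}=\sum_ic_i\chi(P'_i)$ with the same coefficients, and
$Z_{tu}=SZ'_{tu}S^{-1}$ for all $t,u$. The two block matrices are therefore
similar and have the same rank. Counting quantifiers and $\exists$ ask for the
rank of a diagonal matrix, and the same argument applies to them.
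\end{proof}

\begin{theorem}
\label{thm:dichotomy}
Let $\Omega$ be any set of quantifiers and $Q$ a promise problem.
\begin{enumerate}[(1)]
\item If $\Omega$ is blind and $Q$ is $\calK$-hard under
$\calL[\Omega]$-families, then $Q$ is $\calK$-hard under quantifier-free
families.
\item If in addition $\Count\subseteq\Omega$, then $Q$ is $\calK$-hard under
$\NC$ reductions. These are P-uniform if the given families can be evaluated in
polynomial time.
\item If $\Omega$ is not blind and $Q$ has both a yes- and a no-instance, then
every problem reduces to $Q$ by an $\calL[\Omega]$-family.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\rho$ witness that $\Omega$ is blind. For $P\in\calK$, let $h$ be a
family of width $k$ that reduces $P^\sharp$ to $Q$, and choose gadgets that
agree on sentences of width $k$. The size of $M(A)$ is a polynomial in $n=|A|$,
so $h\circ M$ is a family that reduces $P$ to $Q$. If $A$ and $B$ have size $n$
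and $\bar a$ and $\bar b$ have the same atomic type, then
$(A_{\bar a},\bar a)\cong(B_{\bar b},\bar b)$. By~\eqref{eq:local}, each formula
used at size $n$ can be replaced by a disjunction of atomic types.

(2) We must remove $\delta$ and $\approx$, that is, number the output elements
in a local way. Fix $U=[n]$. The \emph{blocks} of the mask are the slots and the
singletons of all other elements. We name each block by a new unary predicate.
The \emph{pattern} of a candidate of $h$ consists of its tag and the sequence
of blocks containing its coordinates. There are polynomially many patterns, and
we order them lexicographically. Each element of $h(M(A))$ is an
$\approx$-class, which we assign to the first pattern occurring in it. A
candidate in $\delta$ is \emph{leading} if its class is assigned to its own
pattern.

For each pattern $\pi$, being a leading candidate of pattern $\pi$ is expressed
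by a formula of width $k$. It says that the candidate is in $\delta$, has
pattern $\pi$, and is equivalent to no candidate in $\delta$ of an earlier
pattern. Using $\Count$, we can also write the following as a sentence of
width $k$: ``exactly $j$ leading candidates of pattern $\pi$ have exactly $i$
candidates of pattern $\pi$ in their class.'' By Lemma~\ref{lem:local}, the
truth of a sentence does not depend on $A$. These sentences determine the number
$N_\pi$ of classes assigned to $\pi$, so $N_\pi$ does not depend on $A$ either.

As the output universe we take the pairs $(\pi,j)$ with $1\le j\le N_\pi$.
Represent each class assigned to $\pi$ by its lexicographically least member of
pattern $\pi$, and let $(\pi,j)$ stand for the $j$-th of these representatives.
By Lemma~\ref{lem:local}, which candidate this is depends only on the facts
whose slots occur in $\pi$. By the same lemma, an output fact about
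$(\pi_1,j_1),\dots,(\pi_r,j_r)$ depends only on the facts whose slots occur in
$\pi_1,\dots,\pi_r$, and there are at most $k$ of them. This is an $\NC$
reduction. The numbers $N_\pi$ are found by evaluating $h$ on one mask, and each
truth table by evaluating it on at most $2^k$ masks, which gives P-uniformity.

(3) For each signature there is a $k$ such that any two non-isomorphic
structures of equal size are separated by a sentence of width $k$. So on
structures of size $n$, any problem is defined by a Boolean combination
$\gamma_n$ of such sentences. We use tags of dimension~0 for the elements of a
fixed yes-instance and a fixed no-instance. We select the former by $\gamma_n$
and the latter by $\neg\gamma_n$.
\end{proof}

\subsection{Invariant Queries}

An arbitrary invariant family can decode gadgets of constant size. We therefore
let the gadgets grow, and leave the decoding to a 3CNF formula. Say that a
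circuit, possibly non-deterministic, \emph{recognizes} a structure $G$ on $[m]$
if it accepts the encoding of some structure isomorphic to $G$.

\begin{lemma}
\label{lem:cook}
Fix a function $f\colon\{0,1\}^N\to\{0,1\}$, a signature $\rho$ and a bound
$d\ge2$ on its arities. Given $\rho$-structures $G_1,\dots,G_N$ on $[m]$ and
circuits $C_s^b$ for $s\in[N]$ and $b\in\{0,1\}$, one can compute in polynomial
time a 3CNF formula $X(\bar G;\bar C)$ and disjoint sets $W_1,\dots,W_N$ of its
variables with the following properties.
\begin{enumerate}[(1)]
\item The formula is satisfiable iff there is a $z$ with $f(z)=1$ such that
$C_s^{z_s}$ recognizes $G_s$ for all $s$.
\item The set of variables and the sets $W_s$ do not depend on $\bar G$.
\item With everything else fixed, the map $G_s\mapsto X(\bar G;\bar C)$ is given
by a full quantifier-free query of dimension at most $d$, in which all
variables outside $W_s$ have dimension~0.
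\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{encode} a condition means to translate a circuit for it into clauses,
with fresh auxiliary variables. We introduce variables $z_1,\dots,z_N$ and encode
$f(z)=1$. For each $s$ we introduce a tuple $y^s$ with one variable for each
$\rho$-fact over $[m]$, and encode that $C_s^{z_s}$ accepts $y^s$. These are the
variables outside the sets $W_s$.

The set $W_s$ is used to force $y^s$ to encode a copy of $G_s$. It contains label
variables $\lambda_{v,1},\dots,\lambda_{v,m}$ for each element $v$ of $G_s$. For
each $R\in\rho\cup\{=\}$ and each tuple $\bar v=(v_1,\dots,v_r)$ of the right
length, it contains a variable $e_{R,\bar v}$, which a unit clause fixes to the
truth value of $R(\bar v)$ in $G_s$. For each $R$ we fix one encoding of the
following condition:
\begin{quote}
for each $i$ there is exactly one $j_i$ with $\lambda_{v_i,j_i}$ true, and
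$e_{R,\bar v}$ is the truth value of $R(j_1,\dots,j_r)$ in the structure encoded
by $y^s$.
\end{quote}
We add a copy of this encoding for every $\bar v$. Its auxiliary variables are
indexed by $\bar v$ and belong to $W_s$.

The copies for equality force the labels to define a bijection, and the other
copies force it to be an isomorphism. This gives~(1), and (2) is clear.
For~(3), the coordinates of a variable in $W_s$ are its index $v$ or $\bar v$.
The unit clauses are defined by equalities and literals of $G_s$. Whether three
variables form any other clause depends only on their tags and on equalities
between their coordinates.
\end{proof}

A \emph{canonical form} maps each graph to an isomorphic graph, with equal
results on isomorphic inputs. A \emph{complete invariant} maps graphs to
strings, with equal results exactly on isomorphic inputs. We use two classical
results. The number of automorphisms of a graph can be computed in polynomial
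time with an oracle for graph isomorphism~\cite{M79}. A canonical form can be
computed in polynomial time with an oracle for a complete invariant of
polynomial length~\cite{G97}.

\begin{theorem}
\label{thm:invariant}
Let $h$ be an invariant family that reduces 3SAT to a promise problem $Q$, and
let each entry of $h$ involve at most $k$ coordinates. Suppose that some Boolean
function has no $k$-local reduction to $Q$.
\begin{enumerate}[(1)]
\item The family $h$ is not an $\calL[\Omega]$-family for any blind $\Omega$.
\item If $h$ is computable in polynomial time, then graph isomorphism is in P.
\item If $h$ has polynomial-size circuits, then so does some canonical form for
graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix such a function $f$, on $N$ bits, and use it in Lemma~\ref{lem:cook}. The
number $N$ is a constant for the rest of the proof. The \emph{$s$-view} of
$X(\bar G;\bar C)$ is the list of all entries of $h$ on this formula whose
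coordinates avoid $W_s$. By Lemma~\ref{lem:cook}(3), an isomorphism
$G_s\to G'_s$ induces an isomorphism of formulas that fixes every variable
outside $W_s$. Since $h$ is invariant, the $s$-view depends on $G_s$ only through
its isomorphism type.

A \emph{system} consists of pairs $(G_s^0,G_s^1)$ of structures on $[m]$, one for
each $s\in[N]$, together with circuits $\bar C$. We write
$X_z=X(G_1^{z_1},\dots,G_N^{z_N};\bar C)$. The system is \emph{faithful} if each
$C_s^b$ recognizes $G_s^b$ but not $G_s^{1-b}$. In that case $X_z$ is satisfiable
iff $f(z)=1$. An index $s$ is \emph{visible} if, for some $z$, flipping $z_s$
changes the $s$-view of $X_z$.

If no index is visible, then an entry of $h$ on $X_z$ depends only on those $z_s$
for which it has a coordinate in $W_s$. There are at most $k$ of them, so for a
faithful system we would obtain a $k$-local reduction from $f$ to $Q$. Hence
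\begin{equation}
\label{eq:visible}
\text{every faithful system has a visible index.}
\end{equation}
Given $G$ and $H$ on $[m]$, let $\Sigma(G,H)$ be the system in which every pair is
$(G,H)$, and $C_s^0$ and $C_s^1$ accept only the encoding of $G$ and of $H$,
respectively. It is faithful whenever $G\not\cong H$.

(1) Suppose that $h$ is an $\calL[\Omega]$-family of width $\ell$ and that $\rho$
witnesses that $\Omega$ is blind. Take non-isomorphic $\rho$-structures $G$ and
$H$ of equal size that agree on sentences of width $d\ell$. By
Lemmas~\ref{lem:subst} and~\ref{lem:cook}(3), each entry in an $s$-view is the
truth value of such a sentence in the $s$-th structure. So $\Sigma(G,H)$ has no
visible index, contradicting~\eqref{eq:visible}.

(2) Let $G$ and $H$ be graphs on $[m]$. If they are isomorphic, then
$\Sigma(G,H)$ has no visible index. Otherwise it has one, by~\eqref{eq:visible}.
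We can tell which is the case by evaluating $h$ on the $2^N$ formulas $X_z$.

(3) We construct a complete invariant for graphs on $[m]$. Let
$[G]\subseteq\{0,1\}^{m^2}$ be the set of encodings of graphs isomorphic to $G$.
By the argument for~(2), graph isomorphism has polynomial-size circuits.
By~\cite{M79}, so does the invariant $|[G]|=m!/|\mathrm{Aut}(G)|$. It remains to
separate the \emph{balanced} pairs, those $(G,H)$ with $G\not\cong H$ and
$|[G]|=|[H]|$. There are at most $2^{2m^2}$ of them.

We first find a list $\calC$ of polynomially many polynomial-size circuits such
that, for every balanced pair $(G,H)$, some member recognizes $G$ but not $H$. Let
$w=|[G]|$ and choose $j\le m^2+2$ with $4w\le2^j<8w$. Take a random affine map
$\bbF_2^{m^2}\to\bbF_2^j$, and the circuit that accepts its zeros. The values of
the map are pairwise independent. So the probability that it has exactly one
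zero in $[G]\cup[H]$, and that this zero lies in $[G]$, is at least
\[w\,2^{-j}\,(1-2w\,2^{-j})\ \ge\ 1/16\,.\]
Take $32m^2$ independent maps for each $j$. A given pair is missed with
probability at most $e^{-2m^2}<2^{-2m^2}$, so a suitable list exists. Since the
reverse of a balanced pair is balanced, any $N$ balanced pairs form a faithful
system with some $\bar C\in\calC^{2N}$.

A \emph{context} $\kappa$ consists of an index $s$ and a balanced pair
$(G_i^0,G_i^1)$ for each $i\ne s$. For a graph $G$, let $I_\kappa(G)$ be the list
of the $s$-views of
\[X\big(G_1^{z_1},\dots,G_{s-1}^{z_{s-1}},\,G,\,G_{s+1}^{z_{s+1}},\dots,G_N^{z_N};\bar C\big)
\quad\text{for all }z\text{ and all }\bar C\in\calC^{2N}.\]
This is an isomorphism invariant of $G$. As $N$ is constant, it is computed by a
circuit whose size is bounded by a fixed polynomial in $m$.

Let $\calP$ be any non-empty set of balanced pairs. By~\eqref{eq:visible}, every
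tuple in $\calP^N$ has an index $s$ such that its $s$-th pair is separated by
$I_\kappa$, where $\kappa$ consists of $s$ and the other pairs. Some index $s$
serves at least a $1/N$ fraction of the tuples. Averaging over the other pairs,
we find one context $\kappa$ for which $I_\kappa$ separates at least $|\calP|/N$
members of $\calP$.

Starting from all balanced pairs, we repeatedly choose such a context and remove
the pairs it separates. After $2Nm^2$ rounds, at most $2^{2m^2}e^{-2m^2}<1$ pairs
remain. The chosen invariants together with $|[G]|$ form a complete invariant
with polynomial-size circuits, and~\cite{G97} turns it into a canonical form.
\end{proof}

\section{Applications}
\label{sec:appl}

We give one application of each theorem, beginning with the learning task that
motivated our question.

\subsection{Learning Quantifier-Free Reductions}

\paragraph{Problem}
We are given second-order sentences defining problems $P\in\calK$ and $Q$, and
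look for a reduction. An \emph{outline}~\cite{JK16} is a query whose atoms carry
Boolean guards, so it has finitely many instantiations. Fix a sequence of
quantifier-free outlines that covers all plain quantifier-free queries with one
tag. These may use $<$, $\suc$, $\min$, $\max$ and a non-trivial universe
formula. At stage $n$, the learner takes the first outline that has an
instantiation correct on all sizes from $2$ to $n$, and returns such an
instantiation.

\paragraph{Results}
The convergence guarantee of~\cite{JK16} assumes that a solution exists in the
class being searched. Theorem~\ref{thm:uniform} lets us assume this only for a
much larger class.

\begin{corollary}
If $Q$ satisfies either hypothesis of Theorem~\ref{thm:uniform} with plain
queries, then from some stage on the learner returns only queries that reduce
$P$ to $Q$ on all structures with at least two elements.
\end{corollary}

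\begin{proof}
Theorem~\ref{thm:uniform} gives a plain quantifier-free reduction. We pass to one
tag by writing the tags in extra coordinates, in binary over $\min$ and $\max$,
and by setting unused coordinates to $\min$. So some outline has a correct
instantiation, and the learner never passes it. This outline and the earlier
ones have finitely many incorrect instantiations, each of which is refuted at
some stage.
\end{proof}

Real weights can be avoided in a weaker sense. Suppose $Q$ is $\calK$-hard under
plain order-free queries as in Example~\ref{ex:reals}, with a fixed set of tags.
In the proof of Theorem~\ref{thm:dichotomy}(1), the tags of $h\circ M$ then do
not depend on $n$. So a single quantifier-free outline, with Boolean guards only,
has for each $n\ge2$ an instantiation that is correct on inputs of size $n$.

\subsection{Isomorphism of Complete Problems}

\paragraph{Problem}
Berman and Hartmanis~\cite{BH77} conjectured that every NP-complete set is
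\emph{polynomial-time isomorphic} to SAT, i.e., mapped onto it by a bijection of
strings that is computable and invertible in polynomial time. We ask this for
problems whose hardness is proved in FPC or rank logic. Both logics can compute
every polynomial-time function of an ordered part of the input, including
candidate one-way functions.

\paragraph{Results}
We use the following theorem of~\cite{AAIPR01}: all sets that are NP-complete
under P-uniform $\AC$ reductions are isomorphic under bijections computable and
invertible by P-uniform $\AC$ circuits.

\begin{theorem}
\label{thm:bh}
Let $Q$ be a problem in NP to which 3SAT reduces by an order-free interpretation
in FPC or in rank logic. Then the set of encodings of $Q$ is NP-complete under
P-uniform $\NC$ reductions and is polynomial-time isomorphic to SAT.
\end{theorem}

\begin{proof}
Let $P\in\mathrm{NP}$. Apply Lemma~\ref{lem:cook} with $N=1$, with $f$ constantly
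$1$, and with a non-deterministic circuit for $P$ as both $C_1^0$ and $C_1^1$. This
gives a full quantifier-free family, computable in polynomial time, that reduces
$P$ to 3SAT. By Lemma~\ref{lem:subst}, $Q$ is therefore NP-hard under
$\calL[\Rank]$-families that can be evaluated in polynomial time.
Lemma~\ref{lem:rank} and Theorem~\ref{thm:dichotomy}(2) give P-uniform $\NC$
reductions from all problems in NP. This includes all languages in NP, viewed as
problems on word structures with the facts of the order fixed. The isomorphism
now follows from~\cite{AAIPR01}.
\end{proof}

\subsection{Invariant PCP Reductions}

\paragraph{Problem}
A \emph{PCP reduction} maps satisfiable 3CNF formulas to satisfiable ones. It
maps unsatisfiable formulas to formulas with at least one clause in which every
assignment violates at least an $\varepsilon$ fraction of the clauses, for some
constant $\varepsilon>0$. The PCP theorem~\cite{ALMSS98} says that there is one
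computable in polynomial time. We ask whether it can be an invariant family, so
that it ignores the order in which the variables are listed.

\paragraph{Results}
For FPC and rank logic the answer is no. In general it is tied to the complexity
of graph canonization.

\begin{theorem}
\label{thm:pcp}
The following statements hold.
\begin{enumerate}[(1)]
\item If $\Omega$ is blind, then no $\calL[\Omega]$-family is a PCP reduction. In
particular, no order-free interpretation in FPC or rank logic is one.
\item If some polynomial-time invariant family is a PCP reduction, then graph
isomorphism is in P. If graphs have a polynomial-time canonical form, then such
a family exists.
\item Some invariant family with polynomial-size circuits is a PCP reduction if
and only if graphs have a canonical form with polynomial-size circuits.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be the promise problem of distinguishing the two kinds of output, for a
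given $\varepsilon$. We claim that the disjunction of $N>4k/\varepsilon$ bits has
no $k$-local reduction to $Q$. Suppose it has one, and let $B_z$ be the formula
presented on input $z$. The formula $B_0$ for the all-zero input is a
no-instance, with $c\ge1$ clauses. Choose a representative candidate for each of
its variables. Each clause is then witnessed by four true entries: three for
$\delta$ and one for the clause relation. Together these depend on at most $4k$
bits. So there is a bit $s$ that affects the witnesses of at most
$4kc/N<\varepsilon c$ clauses.

Let $z$ have a single $1$, in position $s$, and take a satisfying assignment of
$B_z$. Give each variable of $B_0$ the value that the class of its representative
has in $B_z$, or any value if the representative is no longer in $\delta$. This
satisfies every clause of $B_0$ whose witnesses are unaffected. So fewer than
$\varepsilon c$ clauses are violated, a contradiction.

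Theorem~\ref{thm:invariant} and Lemma~\ref{lem:rank} now give~(1) and the forward
implications in~(2) and~(3). Conversely, a canonical form for graphs gives one
for 3CNF formulas, by the usual encoding of structures as graphs. Apply the
reduction of the PCP theorem to the canonical form of the input, and use a tag of
dimension~0 for each variable of the result. All entries depend only on the
isomorphism type of the input, so this is an invariant family of the required
complexity.
\end{proof}

The same promise problem shows where our theorems must stop. It is NP-hard under
LFP queries on ordered inputs, but by the claim above it is not hard under
quantifier-free queries with any built-in relations. So
Theorem~\ref{thm:uniform} cannot allow order and fixed points together.

\section{Conclusions and Future Work}
\label{sec:concl}

We have shown that, without a built-in order, fixed points add nothing to
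quantifier-free queries in proofs of hardness. Counting, real weights and rank
operators add only a dependence on the input size. This justifies the search
space of reduction finders for problems whose hardness has an order-free
fixed-point proof. It also proves the Berman--Hartmanis conjecture for problems
that are NP-complete under FPC or rank-logic reductions, and it links invariant
PCP reductions to graph canonization.

Several questions remain open. If graphs have no canonical form with
polynomial-size circuits, Theorem~\ref{thm:invariant} yields local reductions,
but we do not know whether they can have polynomial size. We would like to close
the distance between isomorphism testing and canonization in
Theorem~\ref{thm:pcp}(2). Our proofs use the fact that output elements are named
by bounded tuples, so they do not cover reductions that build nested sets, as in
choiceless polynomial time. Finally, our gadgets are far too large for current
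solvers, and it would be useful to know how small the quantifier-free reductions
can be made.

\end{document}
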